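\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\cL}{\mathcal L}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\e}{\mathbf e}
\newcommand{\ii}{\mathrm i}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\HS}{\mathrm{HS}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}
\allowdisplaybreaks

\title{Breakdown of the central limit theorem for functions of\\ sparse Erd\H{o}s--R\'enyi graphs at the spectral edge}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

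\begin{abstract}
Let $A$ be the normalized adjacency matrix of $\mathcal G(N,p)$, with $N^{-1+\tau}\le p\le N^{-\tau}$. Chu obtained a central limit theorem for $f(A)_{ii}$ in the bulk of the spectrum. We determine how close to the upper edge such a theorem can be pushed. Let $f$ be a smooth bump of width $\eta$, centred at or below the expected edge and nonzero at its centre, whose window is large enough to hold about $N^\tau$ eigenvalues or more. Let $\kappa=o(1)$ be $\eta$ plus the distance to that edge. If $f\ge0$, then $f(A)_{ii}$ is asymptotically Gaussian if and only if $\kappa\gg N^{-1}p^{-1/2}$. The variance has a third term, negligible in the bulk, which produces new phase transitions and correlates different vertices. If $f$ may change sign and $\eta\le N^{-1/3}$, then $\kappa\gg N^{-6/5}p^{-4/5}$ is sufficient. For $p\le N^{-2/3-2\tau}$ we show that this condition is optimal, by an example whose limit contains the square of a Gaussian.
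\end{abstract}

\section{Introduction}

Throughout, $\tau>0$ is a small constant, and $a\ll b$ means $a/b\to0$ as $N\to\infty$. We work with the following ensemble.

\begin{definition}[Sparse matrix]\label{def:sparse}
Let $N^{\tau/2}\le q\le N^{1/2-\tau/2}$ and $p:=q^2/N$. Let $H$ be a real symmetric $N\times N$ matrix whose entries on and above the diagonal are i.i.d., with
\[
\E H_{ij}=0,\qquad \E H_{ij}^2=\frac1N,\qquad \E H_{ij}^4=\frac{1+o(1)}{Nq^2},\qquad \E|H_{ij}|^k\le\frac{C_k}{Nq^{k-2}}\quad(k\ge3).
\]
Put $A:=H+\mathfrak f\,\e\e^*$, where $\e:=N^{-1/2}(1,\dots,1)^*$ and $\mathfrak f\asymp q$ is deterministic.
\end{definition}

The main example is the adjacency matrix of the Erd\H{o}s--R\'enyi graph $\mathcal G(N,p)$, with loops allowed, divided by $\sqrt{Np(1-p)}$. Write $\lambda_1\ge\dots\ge\lambda_N$ for the eigenvalues of $A$. The first is an outlier of order $q$. The others follow the semicircle law on $[-2,2]$.

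For Wigner matrices, the fluctuations of the entries of $f(H)$ were found on the global scale in \cite{LP,PRS,ES} and on mesoscopic scales in \cite{CES}. The sparse case was taken up by Chu \cite{Chu}, whose paper is the starting point of this one. For test functions supported at a fixed distance from $\pm2$, on any scale $\eta\ge N^{-1+\tau}$, it gives a central limit theorem for $f(A)_{ii}$ with asymptotic variance
\begin{equation}\label{eq:chu}
\frac2N\operatorname{Var}f(S)+\frac1{q^2}\big(\E f(S)(S^2-1)\big)^2,
\end{equation}
where $S$ is semicircular. The two terms exchange dominance at $\eta\asymp p$.

The edge of a sparse matrix is known to behave differently from its bulk. It is displaced from $2$ by an amount of order $q^{-2}$ \cite{LS}. Huang, Landon and Yau \cite{HLY} discovered that it also has a random displacement, given to leading order by
\[
\cZ:=\tfrac1N\Tr H^2-1,\qquad\text{with standard deviation asymptotic to}\qquad\sigma:=\frac{\sqrt2}{\sqrt Nq}=\frac{\sqrt2}{N\sqrt p}.
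\]
The effect of $\cZ$ on the eigenvalues was analysed further in \cite{He,HK,Lee}, and Huang and Yau \cite{HY} proved optimal rigidity around a random measure. Any fixed number of edge eigenvectors are asymptotically Gaussian \cite{HHW}. A mesoscopic entry $f(A)_{ii}$ involves polynomially many eigenvectors, so these results do not give its law.

We ask how far the restriction to the bulk in \cite{Chu} can be relaxed. Distances are measured from the expected edge $L:=\E\lambda_2$.

\begin{definition}[Edge test function]
Let $F\in C_c^\infty((-1,1))$ be real and independent of $N$. For deterministic $E\in\R$ and $\eta>0$, set
\[
f(x):=F\Big(\frac{x-E}\eta\Big),\qquad\kappa:=|E-L|+\eta.
\]
We call $f$ an \emph{edge test function} if $\kappa\to0$ and $N\eta\sqrt{\kappa+\sigma}\ge N^\tau$.
\end{definition}

The density of states near $E\le L$ is of order $\sqrt{\kappa+\sigma}$, so the last condition is the edge analogue of $\eta\ge N^{-1+\tau}$. For a function $g$, define
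\[
\Phi_g(t):=\frac1{2\pi}\int g(x)\sqrt{(t^2-x^2)_+}\dd x.
\]
We write $o_{L^r}(t)$ for a random variable whose $L^r$ norm is $o(t)$. Our first result separates three sources of randomness.

\begin{theorem}[Decomposition at the edge]\label{thm:dec}
Let $f$ be an edge test function, and suppose that $F\ge0$ or that $\eta\le N^{-1/3}$. Fix $\nu\in\mathbb N$. On an enlarged probability space there are random variables $\xi,\gamma_1,\zeta_1,\dots,\gamma_\nu,\zeta_\nu$, converging jointly in law to independent standard Gaussians, such that for $i\le\nu$
\begin{equation}\label{eq:dec}
f(A)_{ii}=\Big(1+\frac{3\gamma_i}q\Big)\Phi_f(L+\sigma\xi)+\sqrt{\frac2N\Phi_{f^2}(L+\sigma\xi)}\;\zeta_i+o_{L^1}(s),
\end{equation}
where $s:=(\eta\sqrt{\kappa+\sigma}/N)^{1/2}$. The variables $\xi,\gamma_i$ are bounded in $L^4$, and $\E\zeta_i^2=1$.
\end{theorem}

For the graph, $\xi$ is essentially the standardized number of edges and $\gamma_i$ the standardized degree of $i$. A Gaussian limit results when \eqref{eq:dec} can be linearized in $\xi$. Set
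\[
V_1:=\frac2N\Phi_{f^2}(L),\qquad V_2:=\frac9{q^2}\Phi_f(L)^2,\qquad V_3:=\sigma^2\Phi_f'(L)^2,\qquad V:=V_1+V_2+V_3,
\]
and
\[
\kappa_*:=(N\sigma^4)^{2/5}\asymp N^{-6/5}p^{-4/5}.
\]

\begin{theorem}[Gaussian regime]\label{thm:clt}
Let $f$ be an edge test function with $E\le L$ and $F\not\equiv0$ on $(-1,0)$. Suppose that
\[
\text{(a)}\ \ F\ge0\text{ and }\kappa\gg\sigma,\qquad\text{or}\qquad\text{(b)}\ \ \eta\le N^{-1/3}\text{ and }\kappa\gg\kappa_*.
\]
Then $\E f(A)_{ii}=\Phi_f(L)+o(\sqrt V)$, and
\[
\frac{f(A)_{ii}-\E f(A)_{ii}}{\sqrt V}\xrightarrow{d}\mathcal N(0,1).
\]
If also $V_3/V\to r$, then these variables, for $i\le\nu$ with $\nu$ fixed, converge jointly to a Gaussian vector with all pairwise correlations equal to $r$.
\end{theorem}

The next theorem shows that neither lower bound on $\kappa$ can be weakened.

\begin{theorem}[Non-Gaussian regime]\label{thm:fail}
Let $f$ be an edge test function, and let $\mathsf X,\mathsf Y$ be independent standard Gaussians.
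\begin{enumerate}
\item[(i)] If $\liminf\kappa/\sigma<\infty$, then no deterministic centring and scaling of $f(A)_{ii}$ converges to $\mathcal N(0,1)$. If $(L-E)/\sigma\to\alpha\in\R$ and $\eta/\sigma\to\beta\in[0,\infty)$, then
\[
\frac{f(A)_{ii}}{\eta\sqrt\sigma}\xrightarrow{d}\frac1\pi\int F(u)\sqrt{(\mathsf X+\alpha-\beta u)_+}\dd u.
\]
\item[(ii)] Let $E=L$ and $\eta\gg\sigma$. Suppose that $\varphi(t):=\frac1\pi\int F(u)\sqrt{(t-u)_+}\dd u$ has a zero of exact order $k\ge2$ at $0$, and that $N^{-1/2}\eta^{-3/4}(\eta/\sigma)^k\to\omega\in[0,\infty)$. Then
\[
\frac{f(A)_{ii}}{\eta^{3/2}(\sigma/\eta)^k}\xrightarrow{d}\frac{\varphi^{(k)}(0)}{k!}\,\mathsf X^k+\omega\Big(\frac2\pi\int_{-1}^0F(u)^2\sqrt{|u|}\dd u\Big)^{1/2}\mathsf Y.
\]
For $k=2$ the condition on $\eta$ reads $(\eta/\kappa_*)^{5/4}\to\omega$.
\item[(iii)] Let $E=L$, $\eta\ll\sigma$ and $\int F=0$. If $N^{1/2}\eta^{3/2}\sigma^{-3/4}\to\omega\in[0,\infty)$, then
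\[
\frac{f(A)_{ii}}{(\eta\sqrt\sigma/N)^{1/2}}\xrightarrow{d}\mathbf 1_{\mathsf X>0}\bigg[\Big(\frac2\pi\int F^2\Big)^{1/2}\mathsf X^{1/4}\,\mathsf Y-\frac{\omega}{2\pi\sqrt{\mathsf X}}\int uF(u)\dd u\bigg].
\]
\end{enumerate}
\end{theorem}

\begin{remark}
(i) If $p\ge N^{-2/3}$, every edge test function satisfies $\kappa\gg\sigma+\kappa_*$. If $p\le N^{-2/3-2\tau}$, then $N^{-2/3+\tau}\le\sigma\ll\kappa_*$, so both thresholds lie in the mesoscopic range.

(ii) Functions as in Theorem \ref{thm:fail}(ii) exist for every $k$. If $F$ is supported in $(-1,0)$, then $\varphi^{(r)}(0)$ is a nonzero multiple of $\int F(u)|u|^{1/2-r}\dd u$, and these functionals are linearly independent. Taking $k=2$ shows that, for $p\le N^{-2/3-2\tau}$, the central limit theorem fails at $\kappa=C\kappa_*$ for every constant $C>0$. The limit in Theorem \ref{thm:fail}(iii) has infinite variance whenever $\omega\int uF\ne0$.

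(iii) The terms $V_1,V_2$ are the edge forms of the two terms of \eqref{eq:chu}, with the semicircle stretched to $[-L,L]$. In case (a) of Theorem \ref{thm:clt},
\[
V_1\asymp\frac{\eta\sqrt\kappa}N,\qquad V_2\asymp\frac{\eta^2\kappa}{q^2},\qquad V_3\asymp\frac{\eta^2}{Nq^2\kappa}.
\]
So $V_3$ dominates exactly when $\kappa\ll N^{-1/2}$ and $\eta\gg q^2\kappa^{3/2}$, and different vertices then become perfectly correlated. For $F\ge0$ and $E=L$, the phases are as follows.
\begin{center}\small
\begin{tabular}{c|cccc}
&$V_2$ dominates&$V_1$ dominates&$V_3$ dominates&not Gaussian\\\hline
$p\ge N^{-2/3}$&$\eta\gg p^{2/3}$&$\eta\ll p^{2/3}$&--&--\\
$N^{-3/4}\ll p\le N^{-2/3-2\tau}$&$\eta\gg p^{2/3}$&$q^{-4}\ll\eta\ll p^{2/3}$&$\sigma\ll\eta\ll q^{-4}$&$\eta=O(\sigma)$\\
$p\le N^{-3/4}$&$\eta\gg N^{-1/2}$&--&$\sigma\ll\eta\ll N^{-1/2}$&$\eta=O(\sigma)$
\end{tabular}
\end{center}

(iv) Only the upper edge is treated. The theorems do not cover sign-changing $F$ with $\eta>N^{-1/3}$.
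\end{remark}

As in \cite{PRS,ES}, we start from the Schur complement formula. At the edge, the fluctuation we need to see in the Green function can be far smaller than the error $q^{-2}$ of a first-order expansion. We therefore iterate the formula, in the manner of the cavity method \cite{BL}, and use that the iteration contracts in $L^2$. The result is a real polynomial in a single scalar function, plus one quadratic form. Since the polynomial is real, it only multiplies the density of states by a smooth factor. The density of states is supplied by the rigidity theorem of \cite{HY}, which is our main external input. The quadratic form becomes Gaussian after we remove the rare large off-diagonal entries of the Green function.

\section{Preliminaries}

We write $X\prec Y$, or $X=O_\prec(Y)$, if $\mathbb P(|X|>N^\varepsilon Y)\le N^{-D}$ for all fixed $\varepsilon,D>0$ and large $N$, uniformly in all parameters. An event has \emph{very high probability} if its complement has probability $O(N^{-D})$ for every $D$. The $L^r$ norm of a random variable is $\|X\|_r$. All variables to which we apply $\prec$ have moments of polynomial size in $N$, so $X\prec Y$ implies $\|X\|_r\le N^\varepsilon\|Y\|_r+N^{-D}$. Constants $c,C>0$ may change from line to line. The Euclidean norm of a vector is $|b|$, and $\underline B:=N^{-1}\Tr B$.

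Let $z=x+\ii y$ and $G:=(H-z)^{-1}$, and let $m$ be the Stieltjes transform of the semicircle law. For an index set $T$ of bounded size, $H^{(T)}$ is the minor without the rows and columns in $T$. We pad its Green function $G^{(T)}$, and other functions of $H^{(T)}$, with zeros to size $N\times N$. We abbreviate $Ti:=T\cup\{i\}$. For distinct $i,l\notin T$, the standard resolvent identities are
\begin{gather}
G^{(Ti)}=G^{(T)}-\frac{G^{(T)}\e_i\e_i^*G^{(T)}}{G^{(T)}_{ii}},\qquad G^{(T)}_{il}=-G^{(T)}_{ii}\sum_jH_{ij}G^{(Ti)}_{jl},\label{eq:res}\\
\frac1{G^{(T)}_{ii}}=H_{ii}-z-\sum_{j,k}H_{ij}G^{(Ti)}_{jk}H_{ik}.\label{eq:schur}
\end{gather}

Let a vector $b$ and a symmetric matrix $B$ be independent of the $i$th row of $H$. A direct computation gives
\begin{equation}\label{eq:L2}
\Big\|\sum_jH_{ij}b_j\Big\|_2^2+q^2\Big\|\sum_j\big(H_{ij}^2-\tfrac1N\big)b_j\Big\|_2^2\le\frac{C\,\E|b|^2}N,\qquad
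\Big\|\sum_{j\ne l}H_{ij}B_{jl}H_{il}\Big\|_2^2\le\frac{2\,\E\|B\|_{\HS}^2}{N^2}.
\end{equation}
The large deviation bounds of \cite[Lemma 3.8]{EKYY} give
\begin{equation}\label{eq:LD}
\begin{gathered}
\sum_jH_{ij}b_j\prec\frac{\max_j|b_j|}q+\frac{|b|}{\sqrt N},\qquad\sum_j\big(H_{ij}^2-\tfrac1N\big)b_j\prec\frac{\max_j|b_j|}q,\\
\sum_{j\ne l}H_{ij}B_{jl}H_{il}\prec\frac{\max_{j\ne l}|B_{jl}|}q+\frac{\|B\|_{\HS}}N.
\end{gathered}
\end{equation}

\begin{theorem}[Local laws {\cite[Theorem 2.8]{EKYY}}, {\cite[Theorem 1.4(ii), Corollary 1.5]{HHW}}]\label{thm:local}
Fix $\varepsilon>0$. For $|x|\le3$, $N^{-1+\varepsilon}\le y\le1$ and deterministic unit vectors $\mathbf v,\mathbf w$,
\[
G_{jl}-\delta_{jl}m\prec q^{-1}+(Ny)^{-1/2},\qquad\langle\mathbf v,G\mathbf w\rangle-\langle\mathbf v,\mathbf w\rangle m\prec q^{-1/3}+(Ny)^{-1/3}.
\]
The normalized eigenvectors $\mathbf u_\alpha$ of $H$ satisfy $\max_\alpha|\langle\mathbf v,\mathbf u_\alpha\rangle|\prec N^{-1/2}$.
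\end{theorem}

By \eqref{eq:res}, the first bound also holds for $G^{(T)}_{jl}$ with $j,l\notin T$.

\begin{theorem}[Rigidity around a random measure \cite{HY}]\label{thm:HY}
There exist a fixed $\ell\in\mathbb N$, a random vector $a\in\R^\ell$ and a random symmetric probability measure $\mu$ with the following properties. We have $|a-a^0|\prec N^{-c}$, where $a^0:=(1,0,\dots,0)$. With very high probability, $\mu$ is supported on an interval $[-\cL,\cL]$, its density is comparable to $\sqrt{\cL^2-x^2}$, and its Stieltjes transform $\widetilde m(z)$ is a root of
\begin{equation}\label{eq:poly}
w\mapsto1+zw+\sum_{k=1}^\ell a_kw^{2k}.
\end{equation}
If $x_\alpha$ is defined by $\mu([x_\alpha,\cL])=(\alpha-\frac12)/N$, then the decreasingly ordered eigenvalues of $H$ satisfy
\[
\lambda_\alpha(H)-x_\alpha\prec N^{-2/3}\min\{\alpha,N+1-\alpha\}^{-1/3},\qquad1\le\alpha\le N.
\]
\end{theorem}

On the exceptional event we replace $a$ by $a^0$ and $\mu$ by the semicircle law. We may thus assume that the description of $\mu$ always holds, and that $a$ always lies in a small fixed ball $U$ around $a^0$. Rigidity implies
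\begin{equation}\label{eq:count}
\sup_t\Big|\frac1N\#\{\alpha:\lambda_\alpha(H)\le t\}-\mu((-\infty,t])\Big|\prec\frac1N,\qquad\underline G-\widetilde m\prec\frac1{Ny}.
\end{equation}
The second bound follows from the first by integration by parts. Define
\[
\widetilde M(z):=-\frac1{z+\widetilde m(z)}.
\]

\begin{lemma}\label{lem:analytic}
There are deterministic real-analytic functions $\mathcal E$ on $U$ and $u_0,u_1,\dots$ on $U\times[1,3]$ such that $\cL=\mathcal E(a)$ and, for $x\in[1,3]$ and $r\ge1$,
\[
\tfrac1\pi\im\widetilde m(x+\ii0)=u_0(a,x)\sqrt{(\cL-x)_+},\qquad\tfrac1\pi\im\widetilde M(x+\ii0)^r=u_r(a,x)\sqrt{(\cL-x)_+}.
\]
They satisfy $\mathcal E(ta^0)=2\sqrt t$ and
\[
u_0(a^0,x)=u_1(a^0,x)=\frac{\sqrt{2+x}}{2\pi},\qquad u_3(a^0,x)=(x^2-1)\frac{\sqrt{2+x}}{2\pi}.
\]
Moreover $|\widetilde M(z)|\le C$ for $|z|\le4$, $y>0$.
\end{lemma}

\begin{proof}
For $|z|\le4$ and $|w|=5$ we have $|1+zw+w^2|\ge4$. By Rouch\'e's theorem, if $U$ is small, \eqref{eq:poly} has exactly two roots $w_\pm$ in $|w|<5$ and none on $|w|=5$. By the residue formula, symmetric polynomials in $w_\pm$ are analytic in $(a,z)$, and they are real for real $z$. Since $|\widetilde m(3\ii)|\le1/3$, continuity shows that $\widetilde m(z)\in\{w_+,w_-\}$ on the upper half of the disc $|z|\le4$. At $a=a^0$ we have $z+w_\pm=-1/w_\pm$. Hence $|z+w_\pm|\ge c$ on $U$, which bounds $\widetilde M$.

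The discriminant $\Delta:=(w_+-w_-)^2$ equals $x^2-4$ at $a=a^0$. So on $[1,3]$ it is $x-\mathcal E(a)$ times a positive analytic function, with $\mathcal E$ analytic. Also $\im\widetilde m(x+\ii0)=\frac12\sqrt{(-\Delta)_+}$. This gives the claims on $\mathcal E$ and $u_0$.

For $x<\cL$ the two roots are complex conjugate. Therefore
\[
\frac{\im\widetilde M^r}{\im\widetilde m}=\frac{(-x-w_+)^{-r}-(-x-w_-)^{-r}}{w_+-w_-}.
\]
The right side is a symmetric polynomial in $w_\pm$ divided by $(x+w_+)^r(x+w_-)^r$, so it is analytic on $U\times[1,3]$. At $a=a^0$ it equals $1$ for $r=1$ and $x^2-1$ for $r=3$. For $x\ge\cL$ both imaginary parts vanish.
\end{proof}

In particular $\|H\|\le5/2$ with very high probability.

\section{Proof of Theorem \ref{thm:dec}}

Let $\T:=\{1,\dots,\nu\}$ and $D_i:=\sum_{j\ne i}(H_{ij}^2-\frac1N)$. Put
\[
\rho:=\sqrt{\kappa+\sigma},\qquad n:=N\eta\rho\ge N^\tau,\qquad\Psi:=\sqrt{\frac\rho{Ny}},
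\]
so that $s=\sqrt n/N$. We work in the domain
\[
\mathbf D:=\{x+\ii y:|x-E|\le\eta,\ \eta n^{-1/2}\le y\le2\eta\}.
\]
Since $\eta\le\rho^2$ and $\rho\to0$, we have $\rho\ge N^{-1/3+\tau/3}$. Uniformly in $\mathbf D$,
\begin{equation}\label{eq:scales}
\frac1{Ny}\le N^{-\tau/4}\Psi\le N^{-\tau/2}\rho,\qquad N^{-1/2}\le\sqrt{2\rho}\,\Psi=o(\Psi).
\end{equation}
The first step locates the random edge. Its leading term $\cZ$ is the one found in \cite{HLY,HK}. We include a short proof of the form we need.

\begin{lemma}\label{lem:edge}
Set $\xi:=(\cL-\E\cL)/\sigma$ and $\widehat L:=L+\sigma\xi$. Then
\[
a-a^0\prec q^{-2},\qquad\xi=\cZ/\sigma+O_\prec(N^{-c}),\qquad|\widehat L-\cL|+|\widehat L-\lambda_2|\prec N^{-2/3}.
\]
\end{lemma}

By Rosenthal's inequality and Lyapunov's theorem, $\cZ/\sigma$ has bounded moments and is asymptotically standard Gaussian. The same then holds for $\xi$.

The second step expands the Green function of $A$. Define the truncated matrix
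\[
\widehat G_{jl}:=G^{(\T)}_{jl}\,\mathbf 1\big(j\ne l,\ |G^{(\T)}_{jl}|\le2\sqrt q\,\Psi\big).
\]

\begin{proposition}\label{prop:exp}
For each $i\in\T$ there is a random real polynomial $P_i$ of bounded degree, not depending on $z$, such that $P_i(0)=0$,
\begin{equation}\label{eq:P}
P_i(w)=w+D_iw^3+O_\prec(q^{-2})\quad\text{coefficientwise},
\end{equation}
and, uniformly in $z\in\mathbf D$,
\begin{equation}\label{eq:exp}
\big((A-z)^{-1}\big)_{ii}=P_i(\widetilde M(z))+\sum_{j,l}H_{ij}\widehat G_{jl}H_{il}+o_{L^1}(\Psi).
\end{equation}
Moreover $\E\|G^{(\T)}-\widehat G\|_{\HS}^2\le CN$ and $|\widehat G\e_j|\prec\sqrt N\Psi$.
\end{proposition}

\subsection{Proof of Lemma \ref{lem:edge}}

Let $\mathfrak c_r$ be the $r$th moment of the semicircle law. We first show that, for fixed $k$,
\begin{equation}\label{eq:mom}
\E\underline{H^{2k}}=\mathfrak c_{2k}+O(q^{-2}),\qquad\underline{H^{2k}}-\E\underline{H^{2k}}=k\mathfrak c_{2k}\cZ+O_\prec(N^{-c}\sigma).
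\end{equation}
Expand the expectation over closed walks. Those with $v$ vertices and $j$ distinct edges, each used at least twice, contribute $O(N^{v-1-j}q^{2j-2k})$, where $v\le j+1$ and $j\le k$. The case $v-1=j=k$ gives $\mathfrak c_{2k}+O(1/N)$. This proves the first claim.

For the second, fix $i$. Let $B:=H^{(i)}$, $h:=(H_{ij})_{j\ne i}$ and $b_r:=\langle h,B^rh\rangle$. The Schur formula for $\det(1-uH)$ gives the identity of formal power series
\begin{equation}\label{eq:log}
\sum_{r\ge1}\frac{u^r}r(\Tr H^r-\Tr B^r)=-\log\Big(1-uH_{ii}-\sum_{r\ge0}u^{r+2}b_r\Big).
\end{equation}
Apply Cauchy's formula on the boundary of $[-3,3]\times[-1,1]$, using the local law where $|y|\ge N^{-1/2}$ and $\|B\|\le5/2$ elsewhere. This gives $(B^r)_{jl}=\mathfrak c_r\delta_{jl}+O_\prec(1/q)$. Hence, by \eqref{eq:LD},
\[
b_r=\underline{B^r}+\mathfrak c_rD_i+O_\prec(q^{-2}+N^{-1/2}),\qquad|D_i|+|H_{ii}|+|\underline{B^r}-\mathfrak c_r|\prec1/q.
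\]
Each coefficient of \eqref{eq:log} is a fixed polynomial in $H_{ii}$ and the $b_r$. We linearize it at $H_{ii}=0$, $b_r=\underline{B^r}$. The series $\mathfrak c(u):=\sum\mathfrak c_ru^r$ is even and satisfies $\mathfrak c=1/(1-u^2\mathfrak c)$. Up to the errors above, the linear term is therefore
\[
u\mathfrak cH_{ii}+u^2\mathfrak c^2D_i=u\mathfrak cH_{ii}+(\mathfrak c-1)D_i.
\]
Taking the coefficient of $u^{2k}$, we find that $\Tr H^{2k}$ equals a function of $B$ plus $2k\mathfrak c_{2k}D_i+O_\prec(q^{-2}+N^{-1/2})$.

Consequently, for every $i$, the variable $X:=\Tr H^{2k}-k\mathfrak c_{2k}\Tr H^2$ is within $O_\prec(q^{-2}+N^{-1/2})$ of a function of $H^{(i)}$. When the rows are revealed one at a time, the martingale differences of $X$ obey the same bound. Burkholder's inequality gives $(X-\E X)/N\prec N^{-1/2}q^{-2}+N^{-1}\le N^{-c}\sigma$. This proves \eqref{eq:mom}.

Expanding the equation for $\widetilde m$ at $z=\infty$ shows that $\mathfrak m_k(a):=\int x^{2k}\dd\mu$ is $a_k$ plus a polynomial in $a_1,\dots,a_{k-1}$, for $k\le\ell$. So the map $\mathfrak m=(\mathfrak m_k)_{k\le\ell}$ has a polynomial inverse. It satisfies $\mathfrak m_k(ta^0)=t^k\mathfrak c_{2k}$. By \eqref{eq:count}, $\mathfrak m_k(a)=\underline{H^{2k}}+O_\prec(1/N)$. Together with \eqref{eq:mom} and $\cZ\prec\sigma\le Cq^{-2}$, this gives $a-a^0\prec q^{-2}$.

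The analytic function $\mathcal E\circ\mathfrak m^{-1}$ sends $(t^k\mathfrak c_{2k})_k$ to $2\sqrt t$. Its derivative at $(\mathfrak c_{2k})_k$ in the direction $(k\mathfrak c_{2k})_k$ is thus $1$. Expanding it around $(\E\underline{H^{2k}})_k$ and using \eqref{eq:mom}, we get $\cL-\E\cL=\cZ+O_\prec(N^{-c}\sigma)$.

Finally, interlacing gives $\lambda_2(H)\le\lambda_2\le\lambda_1(H)$, so $\lambda_2-\cL\prec N^{-2/3}$ by rigidity. Taking expectations bounds $\widehat L-\cL=L-\E\cL$. \qed

\subsection{Proof of Proposition \ref{prop:exp}}

All estimates in this subsection are uniform in $z\in\mathbf D$.

\paragraph{Step 1: a priori bounds.}
The density of $\mu$ at $t$ is at most $C\sqrt{|\cL-t|}$. Hence, by Lemma \ref{lem:edge},
\[
\im\widetilde m(z)\le C\sqrt{|x-\cL|+y}\le C\rho(1+|\xi|).
\]
With \eqref{eq:count} and \eqref{eq:scales}, this gives $\im\underline G\prec\rho$. By delocalization, $|G\mathbf v|^2\prec\im\underline G/y\prec N\Psi^2$ for $\mathbf v\in\{\e,\e_1,\dots,\e_N\}$. Repeated use of the first identity in \eqref{eq:res}, together with Theorem \ref{thm:local}, now yields
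\begin{equation}\label{eq:apriori}
|G^{(T)}\e_j|+|G^{(i)}\e|\prec\sqrt N\Psi,\qquad|\underline{G^{(T)}}-\underline G|+\tfrac1N\|G^{(T)}-G\|_{\HS}\prec\Psi^2.
\end{equation}
Since $\E|\xi|\le C$, we also have the following bound with no loss of $N^\varepsilon$:
\begin{equation}\label{eq:sharp}
\frac1{N^2}\E\|G^{(T)}\|_{\HS}^2=\frac{\E\im\underline{G^{(T)}}}{Ny}\le C\Psi^2.
\end{equation}

Next we remove the mean of $A$. We have
\[
\big((A-z)^{-1}\big)_{ii}-G_{ii}=-\frac{\langle\e_i,G\e\rangle^2}{1/\mathfrak f+\langle\e,G\e\rangle},\qquad\langle\e_i,G\e\rangle=G_{ii}\Big(N^{-1/2}-\sum_jH_{ij}(G^{(i)}\e)_j\Big).
\]
On $\mathbf D$ we have $m=-1+o(1)$. So the denominator has modulus at least $1/2$ with very high probability. By \eqref{eq:L2} and \eqref{eq:apriori}, the difference has $L^1$ norm $O_\prec(\Psi^2)=o(\Psi)$. It remains to expand $G_{ii}$.

\paragraph{Step 2: iteration of the Schur formula.}
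Fix an integer $J\ge4/\tau$, so that $q^{-J}\le N^{-2}$. For $i\notin T$, define real polynomials recursively by $P_i^{T,0}(w):=w$ and
\[
Y_i^{T,k}(w):=\sum_{j\notin Ti}\big(H_{ij}^2-\tfrac1N\big)P_j^{Ti,k}(w),\qquad P_i^{T,k+1}(w):=w\sum_{r=0}^J\big(wY_i^{T,k}(w)\big)^r.
\]
The polynomial $P_i^{T,k}$ depends only on $H^{(T)}$. By \eqref{eq:LD} and induction on $k$, the coefficients of $Y_i^{T,k}$ and of $P_i^{T,k}-w$ are $O_\prec(1/q)$. One more application of \eqref{eq:LD} gives $Y_i^{\emptyset,J}=D_iw+O_\prec(q^{-2})$. Thus $P_i:=P_i^{\emptyset,J+1}$ satisfies \eqref{eq:P}.

Let $M^{(T)}:=-1/(z+\underline{G^{(T)}})$, which is $m+O_\prec(N^{-c})$. Define
\[
\varepsilon_k:=\max\big\{\|G_{ii}^{(T)}-P_i^{T,k}(M^{(T)})\|_2:\ |T|\le J+1-k,\ i\notin T\big\}.
\]
Then $\varepsilon_0\le C$. Take $|T|\le J-k$ and $i\notin T$, and put $w:=M^{(Ti)}$. Formula \eqref{eq:schur} reads
\[
G_{ii}^{(T)}=\frac w{1-wY-wZ},\quad Y:=\sum_{j\notin Ti}\big(H_{ij}^2-\tfrac1N\big)G_{jj}^{(Ti)},\quad Z:=\sum_{j\ne l}H_{ij}G_{jl}^{(Ti)}H_{il}-H_{ii}.
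\]
Here $Y\prec1/q$ by \eqref{eq:LD}, and $Y+Z=1/w-1/G_{ii}^{(T)}\prec N^{-c}$ by the local law. Therefore
\[
G_{ii}^{(T)}=w\sum_{r=0}^J(wY)^r+m^2Z+O_\prec(N^{-c}|Z|+N^{-2}).
\]
By \eqref{eq:L2}, \eqref{eq:scales} and \eqref{eq:sharp}, we have $\|Z\|_2\le C\Psi$. The variables $G_{jj}^{(Ti)}-P_j^{Ti,k}(w)$ are independent of row $i$, so \eqref{eq:L2} also gives
\[
\|Y-Y_i^{T,k}(w)\|_2\le C\varepsilon_k/q.
\]
Since $w-M^{(T)}\prec\Psi^2$, we conclude that
\begin{equation}\label{eq:iter}
\big\|G_{ii}^{(T)}-P_i^{T,k+1}(M^{(T)})-m^2Z\big\|_2\prec\varepsilon_k/q+N^{-c}\Psi.
\end{equation}
Hence $\varepsilon_{k+1}\prec\varepsilon_k/q+\Psi$, and so $\varepsilon_J\prec\Psi$.

Now apply \eqref{eq:iter} with $k=J$ and $T=\emptyset$. We make four changes, each at a cost $o_{L^2}(\Psi)$.
\begin{itemize}
\item We replace $M^{(\emptyset)}$ by $\widetilde M$, using \eqref{eq:count} and \eqref{eq:scales}.
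\item We replace $m^2$ by $1$, using $\|Z\|_2\le C\Psi$.
\item We drop $H_{ii}$ from $Z$, using \eqref{eq:scales}.
\item We replace $G^{(i)}$ by $G^{(\T)}$ in $Z$, using \eqref{eq:L2} and \eqref{eq:apriori}.
\end{itemize}
The result is
\begin{equation}\label{eq:pre}
G_{ii}=P_i(\widetilde M)+\sum_{j\ne l}H_{ij}G^{(\T)}_{jl}H_{il}+o_{L^2}(\Psi).
\end{equation}

\paragraph{Step 3: removal of the large entries.}
For $0\le k\le2J$, let $\theta_k:=\sqrt q\,\Psi+q^{-k/2}$ and
\[
\delta_k:=\max\big\{\|G_{jl}^{(T)}\mathbf 1(|G_{jl}^{(T)}|>\theta_k)\|_2:\ |T|\le\nu+2J-k,\ j\ne l\big\}.
\]
As $\theta_0\ge1$, the local law gives $\delta_0\le N^{-1}$. For distinct $j,l\notin T$, use \eqref{eq:res} to write
\[
G_{jl}^{(T)}=-G_{jj}^{(T)}\big(H_{jl}G_{ll}^{(Tj)}+S_>+S_\le\big).
\]
Here $S_>$ and $S_\le$ are the sums of $H_{jb}G_{bl}^{(Tj)}$ over the $b\ne l$ with $|G_{bl}^{(Tj)}|>\theta_k$ and $|G_{bl}^{(Tj)}|\le\theta_k$, respectively. This splitting does not depend on row $j$. So $\|S_>\|_2\le C\delta_k$ by \eqref{eq:L2}. By \eqref{eq:LD} and \eqref{eq:apriori},
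\[
S_\le\prec\theta_k/q+\Psi\le2q^{-1/2}\theta_{k+1}.
\]
The diagonal entries have modulus at most $2$ with very high probability. Hence, with very high probability,
\[
|G_{jl}^{(T)}|\le4|H_{jl}|+2|S_>|+\theta_{k+1}/2.
\]
When $|G_{jl}^{(T)}|>\theta_{k+1}$, the last term can be absorbed on the left. Thus $\delta_{k+1}\le C(N^{-1/2}+\delta_k)$, and so $\delta_{2J}\le CN^{-1/2}$.

Since $\theta_{2J}\le2\sqrt q\,\Psi$ and the diagonal entries are bounded in $L^2$, we obtain $\E\|G^{(\T)}-\widehat G\|_{\HS}^2\le CN$. By \eqref{eq:L2}, replacing $G^{(\T)}$ by $\widehat G$ in \eqref{eq:pre} costs $O(N^{-1/2})=o(\Psi)$ in $L^2$. This proves \eqref{eq:exp}. The bound on $|\widehat G\e_j|$ follows from \eqref{eq:apriori}. \qed

\subsection{Integration against the test function}

Let $\chi$ be a smooth even cutoff, equal to $1$ on $[-1,1]$ and supported in $[-2,2]$. Define
\[
\widetilde f(z):=\chi(y/\eta)\sum_{r=0}^Jf^{(r)}(x)\frac{(\ii y)^r}{r!},\qquad I[g]:=\frac2\pi\re\int_{\mathbf D}\partial_{\bar z}\widetilde f(z)\,g(z)\dd^2z.
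\]
Then $|\partial_{\bar z}\widetilde f|\le C|y|^J\eta^{-J-1}$, and therefore
\begin{equation}\label{eq:int}
\int_{\mathbf D}|\partial_{\bar z}\widetilde f|\dd^2z\le C\eta,\qquad\int_{\mathbf D}|\partial_{\bar z}\widetilde f|\,\Psi\dd^2z\le Cs.
\end{equation}
If $|g|\le1/y$, the omitted strip $0<y<\eta n^{-1/2}$ would contribute $O(n^{-J/2})=O(N^{-2})$ to $I[g]$. So the Helffer--Sj\"ostrand formula gives $I[(\lambda-z)^{-1}]=f(\lambda)+O(N^{-2})$, uniformly in $\lambda\in\R$. In the same way, Green's formula gives
\[
I[P_i(\widetilde M)]=\frac1\pi\int f(x)\im P_i(\widetilde M(x+\ii0))\dd x+O_\prec(N^{-2}).
\]
Let $K_{jl}:=I[\widehat G_{jl}]$. The matrix $K$ is real symmetric, has zero diagonal, and depends only on $H^{(\T)}$. Proposition \ref{prop:exp} and Lemma \ref{lem:analytic} now give
\begin{equation}\label{eq:main}
f(A)_{ii}=\int f(x)w_i(x)\sqrt{(\cL-x)_+}\dd x+Q_i+o_{L^1}(s),\qquad Q_i:=\sum_{j,l}H_{ij}K_{jl}H_{il},
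\end{equation}
where $w_i=u_1(a,\cdot)+D_iu_3(a,\cdot)+O_\prec(q^{-2})$ in $C^1([1,3])$.

\paragraph{The first term.}
If $|g|\le1$ and $g$ is supported in $[E-\eta,E+\eta]$, then $t\mapsto\int g(x)\sqrt{(t-x)_+}\dd x$ has Lipschitz constant at most $\sqrt{2\eta}$. So replacing $\cL$ by $\widehat L$ in \eqref{eq:main} costs
\begin{equation}\label{eq:shift}
O_\prec(N^{-2/3}\sqrt\eta),\qquad\text{where}\quad N^{-2/3}\sqrt\eta=s\,(N^{1/3}\rho)^{-1/2}\le N^{-\tau/6}s.
\end{equation}
After this replacement the integral equals $\Phi_{fW_i}(\widehat L)$, with $W_i(x):=2\pi w_i(x)/(\widehat L+x)^{1/2}$. By Lemma \ref{lem:edge}, $a-a^0\prec q^{-2}$ and $\widehat L-2\prec q^{-2}+N^{-2/3}$. Hence
\begin{equation}\label{eq:W}
W_i(x)=1+D_i(x^2-1)+O_\prec(N^{-c}/q)\qquad\text{in }C^1([1,3]).
\end{equation}

We now replace $W_i$ by a constant $\overline W_i$. If $F\ge0$, take $\overline W_i:=\Phi_{fW_i}(\widehat L)/\Phi_f(\widehat L)$, or $W_i(E)$ when the denominator vanishes. This replacement is exact. Otherwise $\eta\le N^{-1/3}$, and we take $\overline W_i:=W_i(E)$. Since $W_i'\prec1/q$, the error is $O_\prec(\eta^2\rho/q)$. This is $o_{L^1}(s)$, because
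\begin{equation}\label{eq:flat}
\eta^2\rho=s\sqrt{N\eta^3\rho}\le s\sqrt\rho\qquad\text{for }\eta\le N^{-1/3}.
\end{equation}
Set $\gamma_i:=q(\overline W_i-1)/3$. In both cases $\overline W_i$ is an average of $W_i(x)$ over points $x=2+o(1)$. So \eqref{eq:W} gives
\begin{equation}\label{eq:gamma}
\gamma_i=\gamma_i^0+o_{L^4}(1),\qquad\gamma_i^0:=q\sum_{j\notin\T}\big(H_{ij}^2-\tfrac1N\big),
\end{equation}
and $\gamma_i^0$ has bounded moments. This produces the first term of \eqref{eq:dec}.

\paragraph{The second term.}
Proposition \ref{prop:exp}, \eqref{eq:int} and Minkowski's inequality give
\begin{equation}\label{eq:K}
|K_{jl}|\le C\sqrt q\,s,\qquad|K\e_j|\prec\sqrt Ns,\qquad\E\|K-f(H^{(\T)})\|_{\HS}^2\le CN\eta^2\le C\rho n.
\end{equation}
The conditional variance of $Q_i$ given $H^{(\T)}$ is $v:=2\|K\|_{\HS}^2/N^2$. By interlacing, \eqref{eq:count}, Lemma \ref{lem:analytic} and \eqref{eq:shift},
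\[
\tfrac1N\|f(H^{(\T)})\|_{\HS}^2=\int f^2\dd\mu+O_\prec(1/N)=\Phi_{f^2}(\widehat L)+O_\prec(N^{-c}\eta\rho).
\]
Together with \eqref{eq:K}, this shows that
\begin{equation}\label{eq:v}
\sqrt v=\sqrt{\tfrac2N\Phi_{f^2}(\widehat L)}+o_{L^2}(s).
\end{equation}
The variance $v$ may be very small, because the window may miss the spectrum. Let $\epsilon_N:=\sqrt\rho+1/\log N$ and $\Omega:=\{v\ge\epsilon_Ns^2\}$. On $\Omega$, set $\zeta_i:=Q_i/\sqrt v$. Off $\Omega$, let the $\zeta_i$ be auxiliary independent standard Gaussians. Then $\E\zeta_i^2=1$ and $\|Q_i-\sqrt v\zeta_i\|_2\le2\sqrt{\epsilon_N}s$. With \eqref{eq:main} and \eqref{eq:v}, this proves \eqref{eq:dec}.

\subsection{Joint convergence}

Fix $t_1,t_2\in\R$, and condition on $H^{(\T)}$ within $\Omega$. We use Lindeberg's method. The pairs
\[
\big(H_{ij},\,q(H_{ij}^2-\tfrac1N)\big),\qquad j\notin\T,
\]
are independent and centred, and $t_1\gamma_i^0+t_2\zeta_i$ is affine in each of them. Replace them one at a time by Gaussian pairs with the same covariance. Both kinds of pair have third absolute moments $O(1/(Nq))$.

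At step $j$, the coefficient of the second component is $t_1$. That of the first is $2t_2v^{-1/2}\sum_lK_{jl}h_l$, where each $h_l$ is $H_{il}$ or its Gaussian replacement. By Rosenthal's inequality and \eqref{eq:K}, the conditional third absolute moment of $\sum_lK_{jl}h_l$ is at most
\[
C\Big(\frac{|K\e_j|^2}N\Big)^{3/2}+\frac C{Nq}\sum_l|K_{jl}|^3\prec s^3.
\]
So the total change in the conditional characteristic function is $O_\prec(\epsilon_N^{-3/2}/q)$, which tends to zero.

After the replacement, diagonalize $K$ and use $\Tr K=0$. The variable becomes $\sum_\alpha(b_\alpha g_\alpha+d_\alpha(g_\alpha^2-1))$, with independent standard Gaussians $g_\alpha$ and
\[
\sum b_\alpha^2=t_1^2+o(1),\qquad2\sum d_\alpha^2=t_2^2,\qquad\max d_\alpha^2=\frac{t_2^2\|K\|^2}{N^2v}\le\frac{t_2^2\|K\|^2}{\epsilon_Nn}.
\]
By \eqref{eq:K}, $\E\|K\|^2\le C(1+\rho n)$. Hence $\max|d_\alpha|\to0$ in probability. The characteristic function is then
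\[
\prod_\alpha\frac{e^{-\ii d_\alpha}}{\sqrt{1-2\ii d_\alpha}}\exp\Big(-\frac{b_\alpha^2}{2(1-2\ii d_\alpha)}\Big)=e^{-(t_1^2+t_2^2)/2}+o_{\mathbb P}(1).
\]
Off $\Omega$, the same limit follows from the classical central limit theorem for $\gamma_i^0$.

Given $H^{(\T)}$, the pairs $(\gamma_i^0,\zeta_i)$, $i\in\T$, are independent. Deleting the rows and columns in $\T$ from the sum $\cZ=\frac1N\sum_{j,l}(H_{jl}^2-\frac1N)$ changes it by $o_{L^2}(\sigma)$. So $\xi$ is, up to $o_{\mathbb P}(1)$, an asymptotically standard Gaussian function of $H^{(\T)}$. With \eqref{eq:gamma}, this gives the joint convergence and completes the proof of Theorem \ref{thm:dec}. \qed

\section{Evaluation of the limits}

\subsection{Proof of Theorem \ref{thm:clt}}

In both cases $\kappa\gg\sigma$. Indeed, in case (b), either $\sigma\ge N^{-2/3}$, and then $\kappa_*\ge\sigma$, or $\sigma<N^{-2/3}\ll\kappa+\sigma$.

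For $g\in\{f,f^2\}$, $t\in[1,3]$ and $r\le2$, we have
\begin{equation}\label{eq:der}
|\Phi_g^{(r)}(t)|\le C\eta\,(|t-E|+\eta)^{1/2-r}.
\end{equation}
For $|t-E|\ge2\eta$ this follows by differentiating the kernel. For $|t-E|<2\eta$, differentiate instead $\Phi_g(t)=\frac1{2\pi}\int_0^{3\eta}g(t-u)\sqrt{u(2t-u)}\dd u$.

Choose a compact subinterval of $(-1,0)$ on which $F\ne0$. For $u$ in this interval, $L-(E+\eta u)\asymp\kappa$. Hence $\Phi_{f^2}(L)\asymp\eta\sqrt\kappa$, that is, $V_1\asymp s^2$. If $F\ge0$, the same argument gives $\Phi_f(L)\asymp\eta\sqrt\kappa$ and
\[
\Phi_f'(L)=\frac L{2\pi}\int_{-L}^L\frac{f(x)}{\sqrt{L^2-x^2}}\dd x\asymp\frac\eta{\sqrt\kappa}.
\]

Since $\widehat L\in[1,3]$ for large $N$, \eqref{eq:der} implies
\[
\Phi_g(L+\sigma\xi)=\Phi_g(L)+\sigma\xi\,\Phi_g'(L)+R_g,\qquad|R_g|\le C\sigma^2\xi^2\eta\kappa^{-3/2}.
\]
For $\sigma|\xi|\le\kappa/2$ this is Taylor's theorem. Otherwise each of the other three terms obeys the stated bound. In case (a), $\|R_f\|_2^2/V_3\le C(\sigma/\kappa)^2\to0$. In case (b),
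\[
\|R_f\|_2^2/V_1\le CN\sigma^4\eta\kappa^{-7/2}\le C(\kappa_*/\kappa)^{5/2}\to0.
\]
In both cases $\Phi_{f^2}(L+\sigma\xi)=(1+o_{L^1}(1))\Phi_{f^2}(L)$. Inserting these estimates into \eqref{eq:dec} and using the Cauchy--Schwarz inequality, we obtain
\[
f(A)_{ii}=\Phi_f(L)+\sqrt{V_1}\,\zeta_i+\frac3q\Phi_f(L)\,\gamma_i+\sigma\Phi_f'(L)\,\xi+o_{L^1}(\sqrt V).
\]
The variables $\zeta_i,\gamma_i,\xi$ are bounded in $L^2$ and converge to centred limits, so their means tend to zero. All the claims follow. \qed

\subsection{Proof of Theorem \ref{thm:fail}}

Suppose that $\kappa\le C\sigma$ along a subsequence. Along it $\sigma\ge cN^{-2/3+2\tau/3}$, so $(\lambda_2-L)/\sigma$ is asymptotically standard Gaussian by Lemma \ref{lem:edge}. Hence $\mathbb P(\lambda_2<E-\eta)\ge c$. Also $\lambda_1\ge\mathfrak f-\|H\|>3$ with very high probability. Thus $f(A)_{ii}$ has an atom at $0$ whose mass stays bounded below. This rules out convergence to a continuous law under any affine normalization.

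For the three limit laws, note first that $\eta\le N^{-1/3}$. In (i) and (iii) we have $\eta=O(\sigma)$. In (ii),
\[
(\eta/\kappa_*)^{5/4}=N^{-1/2}\eta^{-3/4}(\eta/\sigma)^2=O(1),
\]
so $\eta=O(N^{-2/5})$. Theorem \ref{thm:dec} therefore applies. In $\Phi_f$ and $\Phi_{f^2}$, replace the factor $(\widehat L+x)^{1/2}$ by $(\widehat L+E)^{1/2}=2+o_{\mathbb P}(1)$. By \eqref{eq:flat}, this changes \eqref{eq:dec} by $o_{\mathbb P}(s)$. With $k_N(u):=\frac1\pi\sqrt{(L-E+\sigma\xi-\eta u)_+}$, we get
\begin{equation}\label{eq:final}
f(A)_{ii}=(1+o_{\mathbb P}(1))\,\eta\int Fk_N\dd u+\Big(\frac{2\eta}N\int F^2k_N\dd u\Big)^{1/2}\zeta_i+o_{\mathbb P}(s).
\end{equation}

(i) Here $\rho\asymp\sqrt\sigma$, so $s\asymp\eta\sqrt\sigma\,n^{-1/2}$. The last two terms of \eqref{eq:final} are $o_{\mathbb P}(\eta\sqrt\sigma)$, and the first gives the limit.

(ii) Here $s\sim\eta^{3/4}N^{-1/2}$. The first term of \eqref{eq:final} is $(1+o_{\mathbb P}(1))\eta^{3/2}\varphi(\sigma\xi/\eta)$. Since $\varphi$ is smooth, it equals
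\[
\eta^{3/2}(\sigma/\eta)^k\Big(\frac{\varphi^{(k)}(0)}{k!}\xi^k+o_{\mathbb P}(1)\Big).
\]
The other two terms add up to $s\big[(\frac2\pi\int_{-1}^0F^2\sqrt{|u|}\dd u)^{1/2}\zeta_i+o_{\mathbb P}(1)\big]$. The ratio of $s$ to $\eta^{3/2}(\sigma/\eta)^k$ tends to $\omega$, which gives the limit. It is not Gaussian, because its moment generating function is not finite everywhere.

(iii) Here $s\sim(\eta\sqrt\sigma/N)^{1/2}$. Fix $\varepsilon>0$. On $\{\xi\le-\varepsilon\}$, both integrals in \eqref{eq:final} vanish for large $N$. On $\{\xi\ge\varepsilon\}$, uniformly in $|u|\le1$,
\[
\pi k_N(u)=\sqrt{\sigma\xi}-\frac{\eta\,(u+o(1))}{2\sqrt{\sigma\xi}}.
\]
Insert this into \eqref{eq:final}, and use $\int F=0$ and $\eta^2\sigma^{-1/2}/s\to\omega$. Since $\limsup\mathbb P(|\xi|<\varepsilon)\le\varepsilon$, letting $\varepsilon\to0$ gives the limit. \qed

{\small
\begin{thebibliography}{99}
\bibitem{BL} C. Bordenave and M. Lelarge, \emph{Resolvent of large random graphs}, Random Structures Algorithms \textbf{37} (2010), 332--352.
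\bibitem{Chu} H.-Y. Chu, \emph{Fluctuations of functions of sparse Erd\H{o}s--R\'enyi graphs}, arXiv:2511.03914.
\bibitem{CES} G. Cipolloni, L. Erd\H{o}s and D. Schr\"oder, \emph{Functional central limit theorems for Wigner matrices}, Ann. Appl. Probab. \textbf{33} (2023).
\bibitem{EKYY} L. Erd\H{o}s, A. Knowles, H.-T. Yau and J. Yin, \emph{Spectral statistics of Erd\H{o}s--R\'enyi graphs I: Local semicircle law}, Ann. Probab. \textbf{41} (2013), 2279--2375.
\bibitem{ES} L. Erd\H{o}s and D. Schr\"oder, \emph{Fluctuations of functions of Wigner matrices}, Electron. Commun. Probab. \textbf{21} (2016).
\bibitem{He} Y. He, \emph{Bulk eigenvalue fluctuations of sparse random matrices}, Ann. Appl. Probab. \textbf{30} (2020).
\bibitem{HHW} Y. He, J. Huang and C. Wang, \emph{Extremal eigenvectors of sparse random matrices}, arXiv:2501.16444.
\bibitem{HK} Y. He and A. Knowles, \emph{Fluctuations of extreme eigenvalues of sparse Erd\H{o}s--R\'enyi graphs}, Probab. Theory Related Fields \textbf{180} (2021).
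\bibitem{HLY} J. Huang, B. Landon and H.-T. Yau, \emph{Transition from Tracy--Widom to Gaussian fluctuations of extremal eigenvalues of sparse Erd\H{o}s--R\'enyi graphs}, Ann. Probab. \textbf{48} (2020).
\bibitem{HY} J. Huang and H.-T. Yau, \emph{Edge universality of sparse random matrices}, arXiv:2206.06580.
\bibitem{Lee} J. Lee, \emph{Higher order fluctuations of extremal eigenvalues of sparse random matrices}, arXiv:2108.11634.
\bibitem{LS} J. O. Lee and K. Schnelli, \emph{Local law and Tracy--Widom limit for sparse random matrices}, Probab. Theory Related Fields \textbf{171} (2018).
\bibitem{LP} A. Lytova and L. Pastur, \emph{Non-Gaussian limiting laws for the entries of regular functions of the Wigner matrices}, arXiv:1103.2345.
\bibitem{PRS} A. Pizzo, D. Renfrew and A. Soshnikov, \emph{Fluctuations of matrix entries of regular functions of Wigner matrices}, J. Stat. Phys. \textbf{146} (2012).
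\end{thebibliography}}

\end{document}
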